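# Mirrored Averaging: How Many Models It Takes to Average a Training Run

Claude

*Autonomous unpublished manuscript*

## Abstract

A training run can be summarized by averaging its weights, which gives one model but is hurt by curvature, or by averaging the predictions of its iterates, which requires many models. Melis (2022) suggested averaging weights within regions and predictions across them. We determine how good such a hybrid can be.

Consider $n$ steps of stochastic gradient descent with learning rate $\gamma$ on a smooth overparameterized regression model, in the classical range $\gamma^{-1}\log(1/\gamma)\lesssim n\le\gamma^{-2}$. The minimax loss of an ensemble of $k$ models is of order $1/n+\gamma/k$ if its members are checkpoints, $1/n+\gamma^{4/3}/k^{2/3}$ if they are weight averages, and $1/n+\gamma^{4/3}/k$ if they are arbitrary affine combinations of iterates. The lower bounds hold even when all coefficients are chosen with hindsight. The last rate is attained by an anytime algorithm that pairs a random checkpoint with its mirror image in a running average. At $\gamma=n^{-1/2}$, order $n^{1/3}$ models are therefore necessary and sufficient for the Polyak–Ruppert rate $1/n$, whereas ordinary weight averages need order $n^{1/2}$. No constant depends on the dimension.

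## 1 Introduction

With a constant learning rate $\gamma$, the iterates of Stochastic Gradient Descent (SGD) keep fluctuating, and their excess loss stays of order $\gamma$. Around an isolated minimum, averaging the weights removes most of this loss (Ruppert, 1988; Polyak and Juditsky, 1992). Overparameterized models instead have curved valleys of minima, along which the iterates can wander. A short average then retains noise, and a long one leaves the valley. Two-Tailed Averaging (Melis, 2022) looks for the best compromise by evaluating the loss.

Averaging predictions needs no such compromise, since all points on the valley floor make the same training predictions. Its cost is that every member must be stored and evaluated. Melis closes by suggesting that an ensemble of weight averages might beat a single average at a fraction of the cost of a full ensemble. This raises three questions.

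- How much can be gained with $k$ models?
- Are weight averages the right members?
- Could a better choice of regions or coefficients, perhaps guided by the loss, gain more?

We answer these up to constant factors with an algorithm, Mirrored Averaging, and matching lower bounds. The algorithm is:

- *Anytime*: It needs neither the horizon nor loss evaluations, and it stores at most $k+2$ sets of weights.
- *Optimal*: In the worst case, no ensemble of $k$ combinations of iterates is better by more than a constant factor.
- *Better than averaging*: Its members have some negative weights, and this is necessary.

The table summarizes the results for $\gamma^{-1}\log(1/\gamma)\lesssim n\le\gamma^{-2}$. Entries below one mean that a single model suffices.

| Members | Minimax loss | Models needed for loss $O(1/n)$ | at $\gamma=n^{-2/3}$ | at $\gamma=n^{-1/2}$ |
|---|---|---|---|---|
| Checkpoints | $1/n+\gamma/k$ | $n\gamma$ | $n^{1/3}$ | $n^{1/2}$ |
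| Weight averages | $1/n+\gamma^{4/3}/k^{2/3}$ | $n^{3/2}\gamma^2$ | $n^{1/6}$ | $n^{1/2}$ |
| Affine combinations | $1/n+\gamma^{4/3}/k$ | $n\gamma^{4/3}$ | $n^{1/9}$ | $n^{1/3}$ |

The main idea is that a checkpoint and its mirror image in a window's average have opposite first-order errors, while their shared second-order term supplies the curvature that the average misses. The main lower bound rests on rank. On a suitable valley, a good ensemble must reproduce the covariance of a random walk, and $k$ models can only supply a matrix of rank $k$.

## 2 Related Works

### 2.1 Averaging Weights

For least squares, Tail Averaging works with a constant learning rate (Jain et al., 2018), and Meterez et al. (2026) use the quadratic model to study averaging as an anytime replacement for learning rate decay. For smooth strongly convex losses, a bias of order $\gamma$ remains in the weights (Dieuleveut et al., 2020).

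The closest result to ours is by Dereich and Kassing (2023). On a manifold of minima, they recover the Polyak–Ruppert limit for a single average with learning rates $t^{-\alpha}$, $3/4<\alpha<1$, rather than the classical $1/2<\alpha<1$. A similar balance between noise and curvature appears in Fang et al. (2019). The exponent $4/3$ at $k=1$ corresponds to this threshold. Our contribution is the dependence on $k$, which shows what it costs to recover the rest of the classical range.

### 2.2 Averaging Predictions

Snapshot ensembles average the predictions of checkpoints (Huang et al., 2017). Izmailov et al. (2018) observe that weight and prediction averages differ at second order in the spread of the weights. Babichev and Bach (2018) show that averaging predictions along constant-rate SGD can beat averaging weights in exponential-family models. Ensembles of weight averages work well empirically (Wilson and Izmailov, 2020; Arpit et al., 2022), but we know of no earlier sharp rates for them.

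We borrow three tools. Mirroring is the antithetic sampling of Hammersley and Morton (1956), used within strata as by Haber (1967). Our analysis of the full ensemble uses the corrector method of stochastic approximation (Benveniste et al., 1990). Our hard problems put each noise vector in a fresh direction, as in Drori and Shamir (2020).

Section 3 defines the problem, Section 4 gives the algorithm, and Section 5 states the results. All proofs are in the appendices.

## 3 Problem Statement

Let $\Theta$ and $\mathcal Y$ be Euclidean spaces of any finite dimension. A model maps weights $\theta\in\Theta$ to predictions $h(\theta)\in\mathcal Y$. With target $y^\star$, the residual is $F=h-y^\star$ and the loss is $f=\frac12|F|^2$. We write $J=DF$ and $K=JJ^\top$, so that $\nabla f=J^\top F$. SGD with gradient noise $\xi_t$ produces
$$\theta_t=\theta_{t-1}-\gamma\big(\nabla f(\theta_{t-1})+\xi_t\big).$$

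A *merge* at time $n$ is a point $\sum_{i=0}^n w_i\theta_i$ with real weights summing to one. A *$k$-ensemble* consists of merges $m_1,\dots,m_k$ and real coefficients $c_j$ summing to one. It predicts $\sum_jc_jh(m_j)$ and has loss
$$\mathcal L=\tfrac12\Big|\sum_{j=1}^kc_jF(m_j)\Big|^2 .$$

We distinguish three nested classes.

- *Checkpoints*: $c_j\ge0$, and each member is an iterate.
- *Averages*: $c_j\ge0$, and all merge weights are nonnegative.
- *Merges*: There are no sign constraints.

The second class contains the hybrid suggested by Melis, for every choice of regions. The *minimax loss* of a class is the smallest worst-case value of $\mathbb E\mathcal L$ that a rule with outputs in that class can guarantee.

## 4 The Algorithm

Algorithm 1 cuts the run into consecutive windows. For each, it keeps the average $m$ and a uniformly sampled iterate $u$. The window contributes two models, $u$ and its mirror image $2m-u$.

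**Algorithm 1** (Mirrored Averaging with $2\le k\le1/\gamma$ models).

```
Λ ← γ^(-4/3);  len ← 0;  m ← 0;  queue ← empty
for t = 1, 2, ...
    if len = 0:  target ← ⌈min(t/(4k), Λ)⌉
    len ← len + 1
    m ← m + (θ_t − m)/len
    with probability 1/len:  u ← θ_t
    if len = target:
        push (len, m, u), keeping only the newest ⌊k/2⌋ entries
        len ← 0

predict:  the mean of (h(u) + h(2m − u))/2 over the queue,
          each entry weighted by its len
```

Two variants, which keep $k\ge1$ windows, serve the smaller classes. *Windowed Averaging* predicts with $h(m)$ and uses $\Lambda=k^{-1/3}\gamma^{-4/3}$. *Checkpoint Sampling* predicts with $h(u)$ and uses $\Lambda=1/\gamma$. In all three, a budget above $1/\gamma$ is reduced to $\lfloor1/\gamma\rfloor$. For $k=1$, we take Mirrored Averaging to mean Windowed Averaging.

## 5 Analysis of the Algorithm

The effect of mirroring can be stated for arbitrary iterates. Let $I_j$ be disjoint windows with $N$ steps in total, and let $p_j=|I_j|/N$. Let $m_j$ be the window averages, and let $u_j$ be independent uniform samples from the windows. Define the spreads $v_{j,q}=\operatorname{avg}_{t\in I_j}|\theta_t-m_j|^q$.

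**Proposition 1** (Mirroring). *Fix any iterates, and let $g$ be a vector-valued map whose second and third derivatives have operator norm at most $B$. Let $\bar g_j$ be the average of $g(\theta_t)$ over $I_j$, and let $\bar g=\sum_jp_j\bar g_j$. Then*

1. $\mathbb E\big|\sum_jp_jg(u_j)-\bar g\big|^2=\sum_jp_j^2\operatorname{avg}_{t\in I_j}|g(\theta_t)-\bar g_j|^2$;
2. $\big|\sum_jp_jg(m_j)-\bar g\big|\le\frac B2\sum_jp_jv_{j,2}$;
3. $\mathbb E\big|\sum_jp_j\frac{g(u_j)+g(2m_j-u_j)}2-\bar g\big|^2\le\frac{B^2}4\sum_jp_j^2v_{j,4}+\frac{B^2}{36}\big(\sum_jp_jv_{j,3}\big)^2$.

That is, checkpoints make first-order errors that cancel across windows, and averages make second-order errors that need not cancel. Mirrored pairs make second-order errors that do cancel.

For SGD, we make three assumptions with a common constant $B\ge1$.

**Assumption 1.** $F$ is three times continuously differentiable, and its first three derivatives have operator norm at most $B$.

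**Assumption 2.** $K(\theta)\succeq I/B$ for all $\theta$. That is, the tangent kernel is well conditioned, as is commonly assumed for overparameterized models (Liu et al., 2022).

**Assumption 3.** $|F(\theta_0)|\le B$, and the $\xi_t$ are martingale differences with $|\xi_t|\le B$.

From here on, $C$, $O(\cdot)$ and $\asymp$ hide constants that depend only on $B$. The upper bounds take $\gamma$ to be below such a constant. The burn-in is $t_0=\lceil2B\gamma^{-1}\log(1/\gamma)\rceil$.

**Theorem 2** (Anytime upper bounds). *For all $k\ge1$ and $n\ge4t_0$,*
$$\mathbb E\mathcal L\le C\Big(\frac1n+\gamma^2\Big)+C\cdot\begin{cases}\gamma/k&\text{for Checkpoint Sampling,}\\ \gamma^{4/3}/k^{2/3}&\text{for Windowed Averaging,}\\ \gamma^{4/3}/k&\text{for Mirrored Averaging.}\end{cases}$$

**Theorem 3** (Lower bounds with hindsight). *There are absolute constants $B_0,c>0$ with the following property. For all $\gamma\le1/5$ and $n,k\ge1$, each statement below holds on some problem satisfying the assumptions with $B=B_0$. It holds for every realization of the noise and for all $k$-ensembles simultaneously.*

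*(a) If $n\le\gamma^{-2}$, every ensemble of merges has $\mathcal L\ge c(1/n+\gamma^{4/3}/k)$.*

*(b) If $n\le\gamma^{-2}$, every ensemble of averages has $\mathcal L\ge c(1/n+\gamma^{4/3}/k^{2/3})$, and every ensemble of checkpoints has $\mathcal L\ge c(1/n+\gamma/k)$.*

*(c) For any $n$, every ensemble of merges has $\mathcal L\ge c\gamma^2$.*

These bounds concern the set of available ensembles, so no amount of validation data or search can circumvent them. Since $\gamma^2\le1/n$ when $n\le\gamma^{-2}$, the two theorems give the following at once.

**Corollary 4** (Minimax loss). *Let $B\ge B_0$ and $4t_0\le n\le\gamma^{-2}$. For every $k\ge1$, the minimax losses of checkpoints, averages and merges are of order*
$$\frac1n+\frac\gamma k,\qquad\frac1n+\frac{\gamma^{4/3}}{k^{2/3}},\qquad\frac1n+\frac{\gamma^{4/3}}k,$$
*respectively. For $n>\gamma^{-2}$ and $k\ge\gamma^{-2/3}$, the minimax loss of merges is of order $\gamma^2$.*

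Above the threshold $k\asymp n\gamma^{4/3}$, mirroring also recovers the leading term of Polyak–Ruppert averaging.

**Proposition 5** (Polyak–Ruppert expansion). *Split the $N$ steps $t_0,\dots,n$ into $\lfloor k/2\rfloor$ windows whose lengths differ by at most one, where $2\le k\le N$. Suppose that $n/t_0\to\infty$, $n\gamma^2\to0$ and $k/(n\gamma^{4/3})\to\infty$. Then the residual of the mirrored ensemble is*
$$-\frac1N\sum_{t=t_0}^nK(\theta_t)^{-1}J(\theta_t)\,\xi_{t+1}+o_{L^2}(n^{-1/2}).$$

In summary, the suggested hybrid does improve polynomially on both of its ingredients over much of the classical range. At $\gamma=n^{-1/2}$, however, it needs as many models as checkpoints do to reach loss $O(1/n)$. Mirroring needs polynomially fewer, and no other ensemble of merges improves on it.

### 5.1 When Assumptions Fail

Assumptions 1 and 2 are global idealizations, and the theorems concern plain SGD with the squared loss. Proposition 1 needs neither Assumption 2 nor Assumption 3 and applies to any optimizer. We report no experiments.

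The lower bounds describe the worst case. Those in (a) and (b) use high dimension and noise that moves the iterates along the valley, so particular problems may need fewer models. They also require $n\le\gamma^{-2}$. For longer runs, Theorem 2 still holds, but we do not know whether it is tight for merges when $k<\gamma^{-2/3}$.

### 5.2 A Note on Test Predictions

Points on the valley floor generally disagree on unseen inputs, so one may want the full ensemble for its own sake. Mirroring compresses it at the optimal rate, using the same $k$ models for all inputs.

**Proposition 6** (Optimal compression). *Let $4t_0\le n\le\gamma^{-2}$, and use the windows of Proposition 5 with $2\le k\le\gamma N/64$. For every $g$ as in Proposition 1, such as the predictions on a test set, the mirrored ensemble reproduces $\frac1N\sum_{t=t_0}^ng(\theta_t)$ with mean squared error $O(\gamma^4N^2/k^3)$. Conversely, if $B\ge B_0$, there are a problem and such a $g$ for which every $k$-ensemble of merges has squared error at least $2^{-36}\gamma^4N^2/k^3$.*

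## 6 Conclusions

We have determined the trade-off between averaging weights and averaging predictions for smooth overparameterized regression throughout the classical range of learning rates. Checkpoints, averages and general merges obey three different laws. The best is attained by keeping an average and one sample per window, and it cannot be improved by tuning the ensemble on the loss. Sharp bounds for small ensembles on much longer runs, and extensions to adaptive optimizers, remain open.

## Appendix A: Proofs for the Analysis of the Algorithm

We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and $F_t,J_t,K_t$ for values at $\theta_t$. We use one standard inequality (Burkholder, 1988): martingale differences $d_t$ in a Hilbert space satisfy $\|\sum_td_t\|_6\le C(\sum_t\|d_t\|_6^2)^{1/2}$ with an absolute constant.

**Proof of Proposition 1.** The first claim follows from independence. For the second, expand $g$ around $m_j$. The linear term averages to zero, and the remainder is at most $\frac B2|\theta_t-m_j|^2$.

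For the third, let $d=u_j-m_j$ and $Y_j=\frac12(g(m_j+d)+g(m_j-d))$. Since $|Y_j-g(m_j)|\le\frac B2|d|^2$, the variance of $Y_j$ is at most $\frac{B^2}4v_{j,4}$. Its bias is given by
$$\bar g_j-\mathbb EY_j=\tfrac12\mathbb E\big[g(m_j+d)-g(m_j-d)\big].$$
The quadratic terms cancel, and the linear term has mean zero, so the bias has norm at most $\frac B6v_{j,3}$. The $Y_j$ are independent, which gives the claim. ∎

**Lemma 7** (Noise floor). *Almost surely, $|F_t|\le C$ and $|\theta_{t+1}-\theta_t|\le C\gamma$ for all $t$. For $t\ge t_0$, $\|F_t\|_{12}\le C\sqrt\gamma$.*

*Proof.* By Taylor's theorem,
$$F_{t+1}=(I-\gamma K_t)F_t-\gamma J_t\xi_{t+1}+r_t,\qquad|r_t|\le\tfrac12B^3\gamma^2(|F_t|+1)^2 .$$
For small $\gamma$, $\|I-\gamma K_t\|\le1-\gamma/B$. If $|F_t|\le2B^3$, then $|F_{t+1}|\le2B^3-\gamma B^2+C\gamma^2\le2B^3$. Induction gives the first two claims.

Squaring the recursion gives
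$$|F_{t+1}|^2\le(1-\gamma/B)|F_t|^2+\gamma\zeta_{t+1}+C\gamma^2,$$
where $\zeta_{t+1}=-2\langle(I-\gamma K_t)F_t,J_t\xi_{t+1}\rangle$ has conditional mean zero and $|\zeta_{t+1}|\le2B^2|F_t|$. Put $\lambda=1/(4B^5\gamma)$ and $a_t=\log\mathbb Ee^{\lambda|F_t|^2}$. Hoeffding's lemma bounds the conditional mean of $e^{\lambda\gamma\zeta_{t+1}}$ by $\exp(\lambda\gamma|F_t|^2/(2B))$. Jensen's inequality then yields
$$a_{t+1}\le\big(1-\gamma/(2B)\big)a_t+C\gamma .$$
Since $a_0\le C/\gamma$, we have $a_t\le C$ for $t\ge t_0$, which implies the moment bound. ∎

**Lemma 8** (Full ensemble and spread). *For $s\ge t_0$ and $N\ge1$,*
$$\Big\|\frac1N\sum_{t=s}^{s+N-1}\big(F_t+K_t^{-1}J_t\xi_{t+1}\big)\Big\|_2\le C\Big(\gamma+\frac1{\sqrt\gamma\,N}\Big).\tag{1}$$
*If also $N\le\gamma^{-2}$, then*
$$\|\theta_{s+N}-\theta_s\|_6^2\le C(\gamma+\gamma^2N).\tag{2}$$

*Proof.* Let $A$ be either $I$ or $J^\top$, and define $P=AK^{-1}$ and the corrector $U=PF$. The map $P$ and its first two derivatives are bounded. By Lemma 7, $D^2U$ is therefore bounded on the segments between consecutive iterates. Moreover,
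$$DU[v]=PJv+DP[v]F,\qquad\text{so}\qquad DU[\nabla f]=AF+O(|F|^2).$$
Taylor's theorem gives
$$\frac{U(\theta_t)-U(\theta_{t+1})}\gamma=A_tF_t+P_tJ_t\xi_{t+1}+DP_t[\xi_{t+1}]F_t+O(|F_t|^2+\gamma).$$

Sum over $t$ and take $L^6$ norms, using Lemma 7. The left side telescopes to $O(\gamma^{-1/2})$. The terms $DP_t[\xi_{t+1}]F_t$ are martingale differences and contribute $O(\sqrt{\gamma N})$. The remainders contribute $O(\gamma N)$. As $\sqrt{\gamma N}\le\gamma^{-1/2}+\gamma N$, we obtain
$$\Big\|\sum_{t=s}^{s+N-1}(A_tF_t+P_tJ_t\xi_{t+1})\Big\|_6\le C(\gamma^{-1/2}+\gamma N).$$

With $A=I$, this proves (1). With $A=J^\top$, it shows that $\|\sum_t\nabla f(\theta_t)\|_6\le C(\gamma^{-1/2}+\gamma N+\sqrt N)$. Hence $\|\theta_{s+N}-\theta_s\|_6\le C(\sqrt\gamma+\gamma^2N+\gamma\sqrt N)$. Since $\gamma^2N\le\gamma\sqrt N$, this proves (2). ∎

Now take order $k$ consecutive windows after $t_0$, each of length $\asymp\Delta$ and at most $\gamma^{-2}$. Then $p_j\asymp1/k$. By (2), every iterate satisfies $\|\theta_t-m_j\|_6^2\le C\varrho$ in its window, where $\varrho=\gamma+\gamma^2\Delta$. Apply Proposition 1 conditionally on the run. The mean squared distance to the full ensemble is at most a constant times
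$$\underbrace{\gamma/k}_{\text{checkpoints, }g=F},\qquad\underbrace{\varrho^2}_{\text{averages}},\qquad\underbrace{\varrho^2/k+\varrho^3}_{\text{mirrored pairs}}.\tag{3}$$
The first entry uses $\mathbb E|F_t|^2\le C\gamma$.

**Proof of Theorem 2.** We may assume $k\le1/\gamma$, because at $k=\lfloor1/\gamma\rfloor$ all three $k$-dependent terms are $O(\gamma^2)$. Then $1/\gamma\le\Lambda\le\gamma^{-4/3}$ in all three algorithms.

At time $n$, the retained windows and the unfinished one cover at most $(k+1)(n/(4k)+1)\le3n/4$ steps. So the queue is full, and its windows start after $n/4\ge t_0$. Their lengths are therefore $\asymp\Delta=\min(n/k,\Lambda)$. Their total length is $N\asymp\min(n,k\Lambda)$, which is at least of order $1/\gamma$.

The martingale term in (1) has mean square $O(1/N)$. The full ensemble over these windows thus has expected loss
$$O\big(1/n+1/(k\Lambda)+\gamma^2\big).$$
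It remains to add (3), with $\varrho\le2\gamma^2\Lambda$.

- For checkpoints, $1/(k\Lambda)=\gamma/k$.
- For averages, $1/(k\Lambda)=\gamma^4\Lambda^2=\gamma^{4/3}k^{-2/3}$.
- For mirrored pairs, $1/(k\Lambda)=\gamma^4\Lambda^2/k=\gamma^{4/3}/k$, and $\varrho^3=O(\gamma^2)$. ∎

**Proof of Proposition 5.** Here $N\sim n$ and $\Delta\asymp n/k$. Put $\omega=n\gamma^{4/3}/k$, which tends to zero. By (1) and (3), $n$ times the mean square of the remainder is
$$O\big(n\gamma^2+1/(n\gamma)+\omega^3+n\gamma^2\omega^3\big)\to0.\qquad∎$$

## Appendix B: Proofs of the Lower Bounds

We first prove the rank bound, then construct the problems.

**Lemma 9** (Rank). *Let $V_0=1$, $V_{n+1}=0$ and $\sum_{t=0}^n(V_t-V_{t+1})^2\le\varepsilon\le2^{-12}/k^2$. Every symmetric $n\times n$ matrix $R$ of rank at most $k$ satisfies*
$$\sum_{1\le s<t\le n}(V_t-R_{st})^2\ge\frac{2^{-36}}{\varepsilon^2k^3}.$$

*Proof.* We find $2k$ stretches on which $V$ falls slowly and show that each calls for its own unit of rank.

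Let $\delta=1/(4k)$, and for $0\le i\le4k$ let $\tau_i$ be the first $t$ with $V_t\le1-i\delta$. Increments of $V$ have size at most $\sqrt\varepsilon\le\delta/2$, so $V_{\tau_{i-1}}-V_{\tau_i}\ge\delta/2$. On at least $2k$ of the $4k$ segments $[\tau_{i-1},\tau_i]$, the squared increments sum to at most $2\varepsilon\delta$. Keep $2k$ such segments. Within each, Cauchy–Schwarz gives
$$|V_t-V_{t'}|\le\sqrt{2\varepsilon\delta|t-t'|}.$$

Let $\ell=\lfloor\delta/(1024\varepsilon)\rfloor\ge1$. Each kept segment has length at least $\delta/(8\varepsilon)\ge128\ell$. Let $S_i^-$ be its first $2\ell$ interior points and $S_i^+$ its last $2\ell$. On each of these sets, $V$ is within $\delta/16$ of its value at the adjacent endpoint. Thus every value on $S_i^-$ exceeds every value on $S_i^+$ by at least $3\delta/8$, and any two values on $S_i^+$ differ by at most $\delta/8$.

Let $\phi_i$ equal $(2\ell)^{-1/2}$ on the odd points of $S_i^-$, the negative of this on the odd points of $S_i^+$, and zero elsewhere. Define $\psi_i$ in the same way on the even points. Both families are orthonormal, and each vector sums to zero.

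Consider the matrix $M_{st}=V_{\max(s,t)}$ with odd rows and even columns. For $i\ne i'$, we have $\phi_i^\top M\psi_{i'}=0$, because on their supports $M_{st}$ depends only on the later index, and the earlier vector sums to zero. Also,
$$\phi_i^\top M\psi_i=\frac\ell2(a-b_1-b_2+b_3)\ge\frac{\ell\delta}8,$$
where $a$ is an average of values of $V$ on $S_i^-$, and $b_1,b_2,b_3$ are averages of values on $S_i^+$.

Compressing the odd–even part of $M-R$ onto these two families leaves a $2k\times2k$ diagonal matrix with entries at least $\ell\delta/8$, minus a matrix of rank at most $k$. By the Eckart–Young theorem, its squared Frobenius norm is at least $k(\ell\delta/8)^2$. Compression does not increase this norm, and each pair $\{s,t\}$ occurs at most once among the odd–even entries. Finally, $\ell\ge\delta/(2048\varepsilon)$ gives the stated bound. ∎

### B.1 The Common Construction

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Let $\sigma_t$ be independent uniform signs, and let $e_t$ denote coordinate vectors. The noise is zero after step $n$.

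For (a) and (b), let $\theta=(x,y,z)$ with $x\in\mathbb R^n$ and $z\in\mathbb R^{\{0,\dots,n\}}$. Set $\theta_0=0$ and
$$F(\theta)=\big(y-\chi(|x|^2)Q(x),\;z-e_0\big),$$
where $Q$ is a quadratic map with $|Q(x)|\le|x|^2$. The cutoff makes Assumption 1 hold with an absolute constant. The Jacobian in $(y,z)$ is the identity, so $K\succeq I$.

In both problems, the $z$-component of $-\xi_t$ is $\sigma_te_t$, so
$$z_t-e_0=-(1-\gamma)^te_0+\gamma\sum_{s=1}^t(1-\gamma)^{t-s}\sigma_se_s .$$

Take any $k$-ensemble with merge weights $w^j$, and let $w=\sum_jc_jw^j$. Its $z$-residual has coordinates $-q_0$ and $\sigma_tq_t$, where
$$q_0=\sum_{i\ge0}w_i(1-\gamma)^i,\qquad q_t=\gamma\sum_{i\ge t}w_i(1-\gamma)^{i-t}\quad(t\ge1).$$
Summing the geometric series shows that $\sum_tq_t=1$. Hence
$$2\mathcal L\ge\mathcal E:=\sum_{t=0}^nq_t^2\ge\frac1{n+1}.\tag{4}$$
This supplies the $1/n$ terms. It remains to bound $\mathcal L$ by the $k$-dependent terms.

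### B.2 Proof of Theorem 3(a)

Let $Q(x)=(x_sx_t)_{s<t}$ and
$$-\xi_t=\sigma_t\big(e_t,\;DQ(x)e_t,\;e_t\big),$$
where $x$ is taken from $\theta_{t-1}$. Since $Q$ contains no squares, it is affine along each coordinate direction. By induction, the iterate at step $t\le n$ has
$$x=\gamma\sum_{s\le t}\sigma_se_s,\qquad|x|\le1,\qquad y=Q(x).$$
Indeed, at such a point the first residual vanishes, so the gradient in $(x,y)$ is zero, and the noise preserves $y=Q(x)$. Also, $|\xi_t|\le\sqrt3$.

Put $W^j_t=\sum_{i\ge t}w^j_i$ and $W_t=\sum_jc_jW^j_t$. Member $j$ has coordinates $x_t=\gamma\sigma_tW^j_t$ and $y_{st}=\gamma^2\sigma_s\sigma_tW^j_t$. With $\chi_j$ denoting its cutoff value,
$$2\mathcal L=\mathcal E+\gamma^4\sum_{s<t}(W_t-R_{st})^2,\qquad R_{st}=\sum_{j=1}^kc_j\chi_jW^j_sW^j_t.\tag{5}$$
The matrix $R$ is symmetric and has rank at most $k$.

If $k>\gamma^{-2/3}$, then $\gamma^{4/3}/k<\gamma^2\le1/n$, and (4) suffices. Otherwise, let $\varepsilon=2^{-13}\gamma^{4/3}/k$, which is at most $2^{-12}/k^2$. Suppose that $2\mathcal L\le\varepsilon$.

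The sequence $V_t=\sum_{s\ge t}q_s$ has $V_0=1$, $V_{n+1}=0$, and squared increments summing to $\mathcal E\le\varepsilon$. For $t\ge1$, summing the geometric series gives $V_t=W_t-(1-\gamma)q_t/\gamma$. Therefore
$$\sum_{s<t}(W_t-V_t)^2\le n\mathcal E/\gamma^2\le\varepsilon/\gamma^4 .$$
Together with (5), this yields $\sum_{s<t}(V_t-R_{st})^2\le4\varepsilon/\gamma^4$. Lemma 9 then forces $\varepsilon^3\ge2^{-38}\gamma^4/k^3$. But $\varepsilon^3=2^{-39}\gamma^4/k^3$, a contradiction. ∎

### B.3 Proof of Theorem 3(b)

Let $Q(x)=|x|^2$ and $-\xi_t=\sigma_t(e_t,0,e_t)$. In this proof, $x_t$ and $y_t$ denote iterates, and $r_t=y_t-|x_t|^2$. While $|x_t|\le1$, we have $y_{t+1}=y_t-\gamma r_t$ and
$$x_{t+1}=(1+2\gamma r_t)x_t+\gamma\sigma_{t+1}e_{t+1},$$
$$r_{t+1}=\big[1-\gamma-4\gamma(1+\gamma r_t)|x_t|^2\big]r_t-\gamma^2 .$$
If $r_t\in[-\gamma,0]$, the bracket lies in $[0,1-\gamma]$. Induction gives $r_t\in[-\gamma,0]$ and $|x_t|^2\le t\gamma^2\le1$ for $t\le n$.

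Once a coordinate of $x$ becomes nonzero, its modulus stays above $\gamma(1-2\gamma^2)^n\ge e^{-3}\gamma$. Thus $|x_t-x_s|^2\ge e^{-6}\gamma^2|t-s|$.

For an ensemble of averages, let $T_j,T_j'$ be independent times with law $w^j$. Below, expectations are over these auxiliary variables only. Put
$$D=\sum_jc_j\,\mathbb E|T_j-T_j'|.$$
Every member has $|x|\le1$, so the first residual of member $j$ equals $\mathbb Er_{T_j}+\frac12\mathbb E|x_{T_j}-x_{T_j'}|^2$. The first residual of the ensemble is therefore at least
$$c_0\gamma^2D-\gamma,\qquad c_0=e^{-6}/2.\tag{6}$$

Next, draw $j$ with probabilities $c_j$, and draw an independent $G$ with $\Pr(G=i)=\gamma(1-\gamma)^i$ for $i\ge0$. Then $q$ is the law of $\max(T_j-G,0)$. Let $t_j$ be a median of $T_j$, so that $\mathbb E|T_j-t_j|\le\mathbb E|T_j-T'_j|$. It follows that
$$\mathbb E\big|\max(T_j-G,0)-t_j\big|\le D+1/\gamma .$$
By Markov's inequality, $q$ puts mass at least $1/2$ within distance $2(D+1/\gamma)$ of the $k$ medians. That set has at most $5k(D+1/\gamma)$ points, so
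$$\mathcal E\ge\frac1{20k(D+1/\gamma)}.\tag{7}$$

For checkpoints, $D=0$, and (7) proves the claim. For averages, we may assume $k\le1/\gamma$, since otherwise (4) suffices. If $D\le2/(c_0\gamma)$, then (7) is of order $\gamma/k\ge\gamma^{4/3}k^{-2/3}$. If $D>2/(c_0\gamma)$, then (6) and (7) bound $\mathcal L$ below by a constant times
$$\frac1{kD}+\gamma^4D^2\ge\Big(\frac1{kD}\Big)^{2/3}(\gamma^4D^2)^{1/3}=\gamma^{4/3}k^{-2/3}.\qquad∎$$

### B.4 Proof of Theorem 3(c)

Let $\theta=(a,z)$ with $a\in\mathbb R$, and set
$$F=(a,\varphi z),\qquad\varphi=1+\kappa\chi(|z|^2)\sin a,\qquad\kappa=\frac1{2+12\max|\chi'|}.$$
Assumption 1 holds with an absolute constant. The Jacobian is block triangular, with diagonal blocks $1$ and $\varphi I+2\kappa\chi'(|z|^2)\sin(a)\,zz^\top\succeq I/2$, and a bounded off-diagonal block. So Assumption 2 holds as well. Let $-\xi_t=(0,\sigma_te_t)$.

For $|z|\le1$, we have $\varphi=1+\kappa\sin a\in[1/2,3/2]$ and
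$$\nabla f=\big(a+\kappa\varphi\cos(a)|z|^2,\;\varphi^2z\big).$$
Define $\nu(a)=\gamma/(\varphi^2(2-\gamma\varphi^2))$, which lies in $[\gamma/5,3\gamma]$. The function $a+\kappa\varphi\cos(a)\nu(a)$ is negative at $-1$ and positive at $0$. It therefore has a root $a^\star\in(-1,0)$, and the equation gives $|a^\star|\ge\kappa\gamma/20$.

Start at $\theta_0=(a^\star,\sqrt{\nu(a^\star)}\,e_0)$. Because $(1-\gamma\varphi^2)^2\nu+\gamma^2=\nu$, induction shows that $|z_t|^2=\nu(a^\star)$ and $a_t=a^\star$ for all $t\le n$. Every merge, and hence every ensemble, has first residual $a^\star$. Thus $\mathcal L\ge\kappa^2\gamma^2/800$. ∎

### B.5 Proof of Proposition 6

For the upper bound, $k\le\gamma N$ gives $\varrho=O(\gamma^2N/k)$ in (3). Since $\gamma^2N\le1$, both $\varrho^2/k$ and $\varrho^3$ are $O(\gamma^4N^2/k^3)$.

For the lower bound, take the problem of Section B.2 and $g=\chi(|x|^2)Q(x)$. Let $V_t$ be the fraction of the steps $t_0,\dots,n$ that are at least $t$. The full ensemble has $(s,t)$-coordinate $\gamma^2\sigma_s\sigma_tV_t$. A $k$-ensemble has $(s,t)$-coordinate $\gamma^2\sigma_s\sigma_tR_{st}$, with $R$ as in (5). The squared increments of $V$ sum to $1/N$, and $k\le\gamma N/64\le\sqrt N/64$. Lemma 9 with $\varepsilon=1/N$ gives the claim. ∎
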